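# An Integrality Theorem and an Exact Algorithm for Optimization Problems with a Multi-linear Objective Function and Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the maximizer of a product of $p$ nonnegative affine functions over a polytope obeys an analogue of Cramer's rule, even when it is irrational. Suppose that the data are integers and the maximum is positive, and let $\Lambda$ be the least common multiple of the nonzero subdeterminants of the coefficient matrix. Then $p!\,\Lambda$ times each optimal factor is an algebraic integer. This multiplier does not depend on the right-hand side, and the factor $p!$ cannot be improved. As a consequence, for matrices that are totally unimodular or have polynomially bounded subdeterminants, three linear programs of polynomial size decide whether the optimal point is rational and, if so, find it exactly. For arbitrary matrices we prove a dichotomy: along an integer ray of right-hand sides, the optimal point is either eventually affine or rational at only $O(\log T)$ of the first $T$ points. Exact solution of rational instances in polynomial time remains open for arbitrary matrices.

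**Keywords:** Nash bargaining, multi-linear objective function, rational convex programs, algebraic integers, linear programming

## 1 Introduction

We consider the problem

$$\max\ \prod_{i=1}^p y_i^{w_i}\qquad\text{s.t.}\quad y=Dx+d,\quad Ax\le b,\quad x,y\ge0,\tag{1}$$

where $D\in\mathbb Z^{p\times n}$, $A\in\mathbb Z^{m\times n}$, the vectors $b,d$ are integral, and the weights $w_i$ are positive integers. For unit weights, Charkhgard, Savelsbergh and Talebian [5] call (1) a *positive multi-linear program with affine constraints* (PMP-A). We use the name for all weights. Nash bargaining solutions and equilibria of Eisenberg–Gale markets are optimal solutions of PMP-As.

Throughout, $\mathcal X=\{x\ge0:Ax\le b\}$ is bounded, and the set $\mathcal Y$ of feasible payoff vectors $y$ contains a strictly positive point. The optimal point $y^*$ is then unique. We write $L$ for the encoding length of (1) and $W=\sum_iw_i$.

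The aim of [5] is to compute $y^*$ with a linear programming (LP) solver, under the assumption that $y^*$ is rational. The iteration bound given there is for a fixed optimality gap. To pass from an approximation to $y^*$ itself, one must know how large its denominators can be. In convex programming, rationality alone gives no useful bound. For example, minimizing $x_n$ subject to $x_0=1/2$ and $x_{j-1}^2\le x_j\le 1$ yields $x_n=2^{-2^n}$.

Accordingly, Vazirani's definition of a rational convex program [16] asks for both rationality and polynomial size, for all values of the parameters. Both properties are known for two players [4, 17] and for several special markets [8]. With three players, however, rational and irrational instances already occur on the same network with two arcs. This leads to a question about individual instances: what can the denominators of $y^*$ be?

Our main contribution is an answer to this question. Let $C$ be the matrix obtained by stacking $D$ on $A$, and define

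- $\Lambda$, the least common multiple of the nonzero subdeterminants of $C$;
- $\Gamma$, the product of the distinct values of $\sum_{i\in S}w_i$ over nonempty sets $S$ of players.

For unit weights, $\Gamma=p!$. By Cramer's rule, $\Lambda$ clears the denominators of every vertex of the feasible set. We prove that

$$\Gamma\Lambda\,y_i^*\ \text{ is an algebraic integer for every } i$$

(Theorem 5). For unit weights, replacing a linear objective by the Nash product thus costs a factor $p!$ in the denominators, and no smaller factor suffices (Proposition 7). When $C$ is totally unimodular, this is a counterpart of the integrality theorem of Hoffman and Kruskal [7].

The theorem has two main consequences.

1. Given an integer $Q\ge\Gamma\Lambda$, three LPs of size polynomial in $L$ and $\log Q$ either return $y^*$ exactly or establish that it is irrational (Theorem 10). This takes polynomial time, for any number of players and any right-hand side, if the weights and the subdeterminants of $C$ are polynomially bounded.
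2. For any fixed matrix and weights, a family of instances whose right-hand side depends affinely on parameters is rational throughout only if $y^*$ is piecewise affine in those parameters (Corollary 13). Theorem 12 is a sharp quantitative version of this fact.

We do not obtain polynomial time for arbitrary matrices, because $\log\Lambda$ need not be polynomially bounded.

The closest earlier work comes from algebraic geometry. Varchenko [15] showed that the critical points of a product of positive powers of real affine functions are all real, with one in each bounded region of the associated arrangement. Abrams and Kenyon [1] studied the resulting totally real numbers for graphs. Sanyal, Sturmfels and Vinzant [13] studied the finite map that sends a critical point to its right-hand side. For unit weights, finiteness of that map implies that some multiplier independent of the right-hand side exists. However, the number of critical points can be exponential in $p$ even for totally unimodular matrices, and general elimination bounds [11] allow a multiplier with exponentially many digits. For those matrices our multiplier has $O(p\log p)$ digits. To our knowledge, no polynomial bound was known.

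Section 2 describes settings in which $\Gamma\Lambda$ has polynomial length. Section 3 proves the integrality theorem, and Section 4 gives the algorithm. Section 5 studies how often the optimal point is rational. Section 6 gives two applications outside game theory, and Section 7 concludes.

## 2 Positive multi-linear programs with small subdeterminants arising in game theory

We call a class of PMP-As *tame* if an integer $Q\ge\Gamma\Lambda$ can be computed in time polynomial in $L$. Facts about totally unimodular matrices used below can be found in [14].

### 2.1 Bargaining problems

In a bargaining problem, $y_i$ is the gain of player $i$ over the disagreement outcome and $w_i$ is that player's bargaining power. Suppose that the players negotiate a capacitated flow or a transportation plan, and that each is paid the flow on one arc. Then $C$ is totally unimodular and $\Lambda=1$. Capacities, supplies and disagreement payoffs enter only through $b$ and $d$, so they may be arbitrarily large.

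If the players are the edges of a general graph and negotiate a fractional matching, then $C$ consists of a node–edge incidence matrix and unit rows.

### 2.2 Kelly capacity allocation markets

Suppose that agent $i$ has endowment $w_i$ and sends flow $y_i$ along a fixed route. The equilibrium flows solve (1), with $D$ the identity, $d=0$, $A$ the arc–route incidence matrix, and $b$ the vector of capacities. If the routes are directed paths in an oriented tree, then $A$ is totally unimodular.

Such markets need not be rational. Take two consecutive arcs with capacities $b_1,b_2$ and three agents with unit endowments. Agent 1 uses both arcs, and each of the others uses a different single arc. Maximizing $y_1(b_1-y_1)(b_2-y_1)$ gives

$$y_1^*=\tfrac13\Big(b_1+b_2-\sqrt{b_1^2-b_1b_2+b_2^2}\Big).\tag{2}$$

This is irrational for $b=(1,2)$, whereas $b=(7,15)$ gives $y^*=(3,4,12)$.

### 2.3 Tame classes

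**Observation 1.** *Suppose that the weights are polynomially bounded or take a bounded number of distinct values. Then a class of PMP-As is tame if, apart from unit rows and rows repeated up to sign, $C$ is one of the following:*

*(a) a matrix whose subdeterminants are bounded by a given polynomial in $L$;*

*(b) a totally unimodular matrix with a bounded number of additional rows having polynomially bounded entries;*

*(c) the arc–route incidence matrix of a one-way ring;*

*(d) the node–edge incidence matrix of a graph.*

*Proof.* If there are $s$ distinct nonempty subset sums of the weights, then $\Gamma\le W^s$. We have $s\le W$, and $s\le(p+1)^c$ if there are $c$ distinct weights.

In case (a), a bound $B$ on the subdeterminants gives $\Lambda\le B!$. Case (b) reduces to (a) by expanding along the additional rows.

In case (c), take a square submatrix of order $k$, and replace each row after the first by its difference with the preceding original row. These differences have at most one $+1$ and one $-1$ in each column, so they form a totally unimodular matrix. Expanding along the first row bounds the determinant by $k$ in absolute value.

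In case (d), expanding along rows and columns with at most one nonzero entry reduces a nonsingular submatrix to disjoint odd cycles. Its determinant is therefore $\pm2^j$ with $j\le n$, and $\Lambda\le2^n$. ∎

## 3 An Integrality Theorem

We begin with notation. After adding slack variables $s$, the constraints of (1) become $Gu=g$, $u\ge0$, where

$$u=(y,x,s),\qquad G=\begin{pmatrix}I&-D&0\\0&A&I\end{pmatrix},\qquad g=\begin{pmatrix}d\\b\end{pmatrix}.$$

Every nonzero subdeterminant of $G$ divides $\Lambda$. We write $G_j$ for column $j$, so that $G_1,\dots,G_p$ are the payoff columns. Let $\Delta\ge2$ be an integer bounding the absolute values of all subdeterminants of $(G\mid g)$. Hadamard's inequality provides such a $\Delta$ of length polynomial in $L$.

We call a vector $y\in\mathbb C^p$ with nonzero entries a *critical point* for $g$ if there are a complex row vector $\pi$ and a set $Z$ of linearly independent non-payoff columns such that

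$$g-\sum_{i=1}^py_iG_i\in\operatorname{span}Z,\qquad \pi z=0\ \ (z\in Z),\qquad \pi G_i=\frac{w_i}{y_i}\ \ (i\le p).\tag{3}$$

These conditions imply $\pi g=W$.

**Observation 2.** *The optimal point $y^*$ is a critical point.*

*Proof.* Apply the KKT conditions to the objective $\sum_iw_i\ln y_i$ at an optimal solution $u^*$. They give a vector $\pi$ with $\pi G_i=w_i/y_i^*$ for $i\le p$, and with $\pi G_j=0$ whenever $j>p$ and $u_j^*>0$. Let $Z$ be a maximal independent subset of the latter columns. ∎

The next proposition follows from Varchenko's theorem [15]. We include a short proof.

**Proposition 3.** *If $g$ is real, then every critical point $y$ is real. If $g$ is integral, then also $|y_i|\le\Delta$ for all $i$.*

*Proof.* Take the complex conjugate of the first condition in (3) and apply $\pi$. This gives $\sum_iw_i\bar y_i/y_i=W$. Each ratio $\bar y_i/y_i$ has modulus one, so each must equal one. Hence $y$ is real.

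Now consider the real solutions of $Gu=g$ that are supported on the payoff columns and $Z$, and that satisfy $u_i/y_i\ge0$ for $i\le p$. They form a polyhedron containing a point with payoff part $y$. All of its points satisfy $\sum_{i\le p}w_iu_i/y_i=W$, and $Z$ is independent, so the polyhedron is bounded. Its vertices are supported on independent columns. By Cramer's rule, their coordinates are at most $\Delta$ in absolute value. ∎

To control denominators we use *non-archimedean absolute values* on $\mathbb C$. These are multiplicative maps $|\cdot|_v:\mathbb C\to\mathbb R_{\ge0}$ that vanish only at zero and satisfy $|\alpha+\beta|_v\le\max(|\alpha|_v,|\beta|_v)$. Every integer has $|\cdot|_v\le1$.

We need the following standard criterion: *a complex number $\alpha$ is an algebraic integer if $|\alpha|_v\le1$ for every such absolute value.* Indeed, if $\alpha$ is algebraic but not integral, some prime ideal of the ring of integers of $\mathbb Q(\alpha)$ gives $|\alpha|_v>1$. If $\alpha$ is transcendental, the absolute value $2^{\deg}$ on $\mathbb Q(\alpha)$ does so. In both cases the absolute value extends to $\mathbb C$.

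The following inequality is the heart of the paper. We sort the payoffs by $|\cdot|_v$ and insert their columns one at a time. Each insertion costs one partial sum of the weights, and the whole process costs only one determinant.

**Proposition 4.** *Let $g$ be integral, let $y$ be a critical point, and let $|\cdot|_v$ be a non-archimedean absolute value on $\mathbb C$. Then $|\Gamma\Lambda\,y_i|_v\le1$ for all $i$.*

*Proof.* Renumber the players so that $|y_1|_v\ge\dots\ge|y_p|_v$. Let $J$ be the number of players with $|y_i|_v>1$. If $J=0$ there is nothing to prove, so assume $J\ge1$. Put $W_j=w_1+\dots+w_j$.

We work in the exterior algebra of $\mathbb C^{p+m}$. Let $\|\omega\|$ be the largest value of $|\cdot|_v$ on the coordinates of $\omega$ in the standard basis. Then

$$\|\omega+\omega'\|\le\max(\|\omega\|,\|\omega'\|),\qquad\|\omega\wedge\omega'\|\le\|\omega\|\,\|\omega'\|,$$

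and integral vectors have norm at most one. Let $\iota$ denote contraction with $\pi$. This is the linear map that vanishes on scalars and satisfies

$$\iota(r\wedge\omega)=(\pi r)\,\omega-r\wedge\iota\omega\tag{4}$$

for every vector $r$.

Let $V_j$ be the span of $Z\cup\{G_1,\dots,G_j\}$. Let $\omega_0$ be the wedge product of the columns in $Z$, with $\omega_0=1$ if $Z$ is empty. For $j\ge1$, put

$$\omega_j=\begin{cases}G_j\wedge\omega_{j-1}&\text{if }G_j\notin V_{j-1},\\ \omega_{j-1}&\text{otherwise.}\end{cases}$$

Thus $\omega_j$ is the wedge product of a basis of $V_j$ made of columns of $G$. Its coordinates are subdeterminants of $G$, and at least one is nonzero. Since that coordinate divides $\Lambda$,

$$|\Lambda|_v\le\|\omega_j\|\le1.\tag{5}$$

**Part 1: a lower bound on $\|\iota\omega_j\|$.** Let $r_j=g-\sum_{i>j}y_iG_i$, where the sum runs over players. By (3), $r_j\in V_j$ and $\pi r_j=W_j$. Hence $r_j\wedge\omega_j=0$, and (4) gives $W_j\,\omega_j=r_j\wedge\iota\omega_j$. Therefore

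$$|W_j|_v\,\|\omega_j\|\le\|r_j\|\,\|\iota\omega_j\|.\tag{6}$$

By the ordering of the players, $\|r_j\|\le|y_{j+1}|_v$ for $j<J$, and $\|r_J\|\le1$.

**Part 2: an upper bound on $\|\iota\omega_j\|$.** Since $\pi$ vanishes on $Z$ but not on $G_1$, we have $\iota\omega_0=0$ and $G_1\notin V_0$. By (4), $\iota\omega_1=(w_1/y_1)\,\omega_0$, so

$$\|\iota\omega_1\|\le1/|y_1|_v.$$

Let $1\le j<J$. If $\omega_{j+1}=G_{j+1}\wedge\omega_j$, then (4) and (6) give

$$\|\iota\omega_{j+1}\|\le\max\left(\frac{\|\omega_j\|}{|y_{j+1}|_v},\ \|\iota\omega_j\|\right)\le\frac{\|\iota\omega_j\|}{|W_j|_v}.$$

If $\omega_{j+1}=\omega_j$, the same final bound holds because $|W_j|_v\le1$. By induction,

$$\|\iota\omega_J\|\le\frac1{|y_1W_1\cdots W_{J-1}|_v}.\tag{7}$$

**Part 3: combining the bounds.** For $j=J$, inequalities (5) and (6) give $|W_J\Lambda|_v\le\|\iota\omega_J\|$. Together with (7), this yields

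$$|W_1\cdots W_J\,\Lambda\,y_1|_v\le1.$$

The weights are positive, so $W_1,\dots,W_J$ are distinct subset sums, and their product divides $\Gamma$. Hence $|\Gamma\Lambda y_1|_v\le1$. The claim follows because $|y_i|_v\le|y_1|_v$ for all $i$. ∎

Recall that an algebraic number is *totally real* if all roots of its minimal polynomial are real.

**Theorem 5.** *For every PMP-A and every $i$, the number $\Gamma\Lambda\,y_i^*$ is a totally real algebraic integer, and all conjugates of $y_i^*$ lie in $[-\Delta,\Delta]$. The same holds for every critical point.*

*Proof.* Integrality follows from Observation 2, Proposition 4 and the criterion above. Since $G$, $g$ and $w$ are integral, every field automorphism of $\mathbb C$ maps critical points to critical points. Every conjugate of a coordinate is its image under such an automorphism, so Proposition 3 applies to it. ∎

**Corollary 6.** *If $y_i^*$ is rational, then its denominator divides $\Gamma\Lambda$. If $y_i^*$ has degree $e$, then the coefficients of its primitive integer minimal polynomial are at most $(\Gamma\Lambda(1+\Delta))^e$ in absolute value.*

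*Proof.* A rational algebraic integer is an integer, which gives the first claim. For the second, let $N=\Gamma\Lambda$ and let $\alpha_1,\dots,\alpha_e$ be the conjugates of $y_i^*$. The polynomial $\prod_j(NX-N\alpha_j)$ has integer coefficients that obey the bound. It is an integer multiple of the primitive minimal polynomial. ∎

In particular, for unit weights and an arbitrary matrix, every prime power dividing the denominator of a rational payoff is at most $p!\,\Delta$. Denominators such as $2^{2^n}$ therefore cannot come from a PMP-A with unit weights of size polynomial in $n$.

We next examine how sharp Theorem 5 is. The least common multiple is needed: with unit weights, $y=x$ and the single constraint $\sum_ia_ix_i\le1$, where all $a_i>0$, we get $y_i^*=1/(pa_i)$. The factorial is needed as well.

**Proposition 7.** *Suppose that $Ny^*$ is integral for every PMP-A with $p$ players, unit weights, totally unimodular $C$ and rational $y^*$. Then $p!$ divides the integer $N$.*

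*Proof.* Fix a prime $q\le p$ and let $h=\lfloor p/q\rfloor$. Take variables $x_0,\dots,x_{h-1}\in[0,1]$ and set $x_h=1$. For each $j=1,\dots,h$, one player receives $x_{j-1}$, and $q-1$ players each receive $x_j-x_{j-1}$. The remaining players receive the constant 1. Each row of $C$ has at most one $+1$ and one $-1$, so $C$ is totally unimodular.

In terms of the ratios $t_j=x_{j-1}/x_j\in(0,1)$, the objective is

$$\prod_{j=1}^ht_j^{(j-1)q+1}(1-t_j)^{q-1}.$$

It is maximized at $t_j=((j-1)q+1)/(jq)$, so one of the optimal payoffs is

$$x_0=\prod_{j=1}^h\frac{(j-1)q+1}{jq}.$$

The numerator is prime to $q$, and the denominator contains $q$ exactly as often as $p!$ does. This power of $q$ must divide $N$. ∎

Finally, a classical interlacing argument (compare [1]) shows that total reality is the only restriction on a payoff when the number of players is free.

**Proposition 8.** *Every positive totally real algebraic number $\alpha$ is an optimal payoff of a PMP-A with unit weights and totally unimodular $C$.*

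*Proof.* Let $f$ be the monic minimal polynomial of $\alpha$, of degree $e$. Choose rationals $a_0<\dots<a_e$ that strictly interlace its roots, with $a_k=0$ for some $k$. By interlacing,

$$\frac{f(X)}{\prod_i(X-a_i)}=\sum_i\frac{c_i}{X-a_i}$$

with positive rationals $c_i$. Hence $\alpha$ maximizes the strictly concave function $\sum_ic_i\ln|X-a_i|$ between the two nodes adjacent to it.

Choose a positive integer $N$ such that all $Na_i$ and all $n_i=Nc_i/c_k$ are integers. Introduce a variable $\xi\ge0$ and, for each $i$, a group of $n_i$ players, each paid by a separate variable. Bound the total payoff of group $i$ by $\xi-Na_i$ if $a_i<\alpha$, and by $Na_i-\xi$ otherwise. The matrix $A$ consists of unit columns and one column with entries $\pm1$, and $D$ consists of unit rows. Hence $C$ is totally unimodular.

At the optimum, each group divides its bound equally and $\xi=N\alpha$. Each of the $N$ players in group $k$ receives $\alpha$. ∎

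## 4 An Exact Algorithm

The algorithm approximates $y^*$, rounds, and checks the result. Rounding by continued fractions is standard [6], and Corollary 6 supplies the accuracy it needs. That a single LP suffices for the approximation is an idea of Ben-Tal and Nemirovski [2]. We give a version with rational coefficients, based on the sawtooth approximation of the square used by Yarotsky [18].

By concavity of the logarithm, a positive point $\tilde y\in\mathcal Y$ is optimal if and only if

$$\sum_iw_i\,y_i/\tilde y_i\le W\quad\text{for all }y\in\mathcal Y.\tag{8}$$

**Proposition 9.** *For any $\delta\in(0,1)$, one can construct, in time polynomial in $L$ and $\log(1/\delta)$, an LP whose optimal solutions have payoff part $\hat y$ with $\|\hat y-y^*\|_2\le\delta$.*

*Proof.* Let $S_k$ be the set of pairs $(a,u)\in[0,1]^2$ for which there are $v_0,\dots,v_k$ with

$$v_0=a,\qquad0\le v_l\le2\min(v_{l-1},1-v_{l-1})\ \ (1\le l\le k),\qquad u\ge a-\sum_{l=1}^k4^{-l}v_l.$$

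These are $O(k)$ linear constraints. Put $\sigma(v)=v-v^2$. Then $4\sigma(v_{l-1})\ge v_l+\sigma(v_l)$, with equality when $v_l$ is at its upper bound. Iterating gives

$$(a,u)\in S_k\ \Rightarrow\ a^2\le u,\qquad\quad a^2+4^{-k-1}\le u\ \Rightarrow\ (a,u)\in S_k\tag{9}$$

for $a,u\in[0,1]$.

All feasible payoffs are at most $\Delta$, and for each $i$ some vertex has $y_i\ge1/\Delta$. By (8), $y_i^*\ge1/(W\Delta)$. Put $\rho=1/(W\Delta^2)$ and $\lambda=\lceil\log_2(1/\rho)\rceil$. Choose the least positive integers $K$ and $k$ such that $\theta=2^{-K}$ satisfies

$$2\Delta^2W\theta(1+\lambda^2)\le\delta^2,\qquad4^{-k}\le\theta^2\rho.$$

The LP is

$$\max\ \sum_iw_ia_{iK}\qquad\text{s.t.}\quad y\in\mathcal Y,\quad a_{i0}=y_i/\Delta\ge\rho,\quad(a_{ij},a_{i,j-1})\in S_k\ \ (1\le j\le K).$$

Write $\hat r=\hat y/\Delta$ and $r^*=y^*/\Delta$. By (9), an optimal solution has $a_{iK}\le\hat r_i^{\,\theta}$. Also by (9), taking $y=y^*$ and $a_{ij}=(1-\theta^2)(r_i^*)^{2^{-j}}$ for $j\ge1$ is feasible, since then

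$$a_{i,j-1}-a_{ij}^2\ge\theta^2(1-\theta^2)\rho\ge4^{-k-1}.$$

Hence $\sum_iw_i\hat r_i^{\,\theta}\ge\sum_iw_i(r_i^*)^\theta-W\theta^2$. For $r\in[\rho,1]$ we have $0\le r^\theta-1-\theta\ln r\le\theta^2\lambda^2$, and so

$$\sum_iw_i(\ln y_i^*-\ln\hat y_i)\le W\theta(1+\lambda^2).$$

By (8) and Taylor's theorem on $(0,\Delta]$, the left side is at least $\|\hat y-y^*\|_2^2/(2\Delta^2)$. The claim follows from the choice of $\theta$. ∎

**Algorithm 1**

*Input:* a PMP-A and an integer $Q\ge\Gamma\Lambda$.

1. Solve the LP of Proposition 9 with $\delta=1/(3Q^2)$, obtaining $\hat y$.
2. For each $i$, let $\tilde y_i$ be a closest fraction to $\hat y_i$ with denominator at most $Q$. If some $\tilde y_i\le0$, return "irrational".
3. Solve an LP to find $\tilde x\in\mathcal X$ with $D\tilde x+d=\tilde y$. If there is none, return "irrational".
4. Solve an LP to test (8). If (8) holds, return $(\tilde x,\tilde y)$. Otherwise return "irrational".

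**Theorem 10.** *Algorithm 1 solves at most three LPs and runs in time polynomial in $L$ and $\log Q$. It returns an exact optimal solution if $y^*$ is rational, and returns "irrational" otherwise.*

*Proof.* Step 2 takes polynomial time by continued fractions, and all three LPs have polynomial size. Any solution returned in Step 4 is rational and, by (8), optimal.

Conversely, suppose that $y^*$ is rational. By Corollary 6, its coordinates have denominators at most $Q$. Distinct fractions of this kind differ by at least $1/Q^2>2\delta$. Hence $\tilde y=y^*$, and all tests succeed. ∎

**Corollary 11.** *On every tame class, rationality of $y^*$ is decidable in polynomial time, and a rational $y^*$ can be computed in polynomial time. Moreover, given an upper bound $e$ on the degree of a payoff $y_i^*$, its minimal polynomial can be computed in time polynomial in $L$ and $e$.*

*Proof.* The first statement follows from Theorem 10. For the second we use the algorithm of Kannan, Lenstra and Lovász [10]. Suppose that an algebraic number has a minimal polynomial of degree at most $e$ with integer coefficients bounded by $H$. From $O(e^2+e\log H)$ binary digits of the number, their algorithm finds the polynomial in time polynomial in $e$ and $\log H$. Corollary 6 allows $H=(Q(1+\Delta))^e$, and Proposition 9 provides the approximation. ∎

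We end the section with two comments.

- If $y^*$ is known to be rational, as assumed in [5], no bound on $\Gamma\Lambda$ has to be supplied. Run the steps with $Q=2,4,16,\dots$, squaring each time, until a solution is returned. The total time is polynomial in $L$ and $\log(\Gamma\Lambda)$.
- Multiplying a payoff function by a positive rational number multiplies its optimal value by that number. The polynomial bounds therefore extend to instances obtained from a tame class by any given rescaling of the players' utilities.

## 5 How Often the Optimal Point Is Rational

In this section the matrix and the weights are arbitrary but fixed, and the right-hand side varies. We use standard facts about semialgebraic functions [3]. Such a function is analytic on finitely many connected open sets whose union is dense in its open domain. In one variable, it has a convergent Puiseux expansion at infinity.

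**Theorem 12.** *Let $g,g'$ be integral. Suppose that the instance with right-hand side $g+tg'$ satisfies our standing assumptions for all $t\ge0$, and let $y^*(t)$ be its optimal point. Then one of the following holds.*

*(i) There are $\alpha,\beta\in\mathbb Q^p$ with $y^*(t)=\alpha+\beta t$ for all sufficiently large $t$.*

*(ii) The point $y^*(t)$ is rational for only $O(\log T)$ integers $t\in[0,T]$, where the constant depends on the data.*

*Proof.* **Part 1: the expansion of $y^*(t)$ has no fractional powers.** This part follows Rellich's argument for eigenvalues of symmetric matrices.

The function $y^*(t)$ is semialgebraic. So is the set of $t$ for which it satisfies (3) with a given $Z$. Hence one set $Z$ serves for all large $t$. For this $Z$, the existence of $\pi$ in (3) is equivalent to

$$\sum_iw_iv_i/y_i=0\quad\text{whenever}\quad\sum_iv_iG_i\in\operatorname{span}Z.$$

Thus (3) amounts to finitely many rational equations in $y$ and $t$.

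For some positive integer $k$ and all large real $\tau$, we have $y^*(\tau^k)=\varphi(\tau)$, where $\varphi(\tau)=\sum_{l\le l_0}c_l\tau^l$ has real vector coefficients. For all complex $\tau$ of large modulus, the series converges and has nonzero coordinates. By the identity theorem, $\varphi(\tau)$ is then a critical point for $g+\tau^kg'$.

Let $\zeta$ be a primitive $2k$-th root of unity. For real $s$, the number $(\zeta s)^k=-s^k$ is real. By Proposition 3, $\varphi(\zeta s)$ is real for all large real $s$. Therefore every $c_l\zeta^l$ is real, which forces $c_l=0$ unless $k$ divides $l$. Since $y^*(t)=O(t)$ by Cramer's rule, we obtain

$$y^*(t)=\beta t+\alpha+\sum_{l\ge1}\gamma_l\,t^{-l}\qquad\text{for large }t.$$

**Part 2: counting rational values.** Suppose first that all $\gamma_l$ vanish. If $y^*(t)$ is rational at two large integers, then (i) holds. Otherwise (ii) holds.

In the remaining case, some coordinate $f$ of $y^*$ satisfies $0<|f''(t)|\le Mt^{-3}$ for a constant $M$ and all large $t$. We apply Jarník's argument for lattice points on convex curves [9]. Let $t_1<t_2<t_3$ be large integers at which $f$ is rational, and put $N=\Gamma\Lambda$. By Theorem 5, the three values $Nf(t_j)$ are integers. Hence

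$$N(t_2-t_1)(t_3-t_2)(t_3-t_1)\,f[t_1,t_2,t_3]$$

is an integer, where the last factor is the second divided difference. That factor equals $f''(\xi)/2$ for some $\xi\in[t_1,t_3]$, so the integer is nonzero. It follows that $(t_3-t_1)^3\ge2t_1^3/(NM)$.

Thus $t_3\ge(1+\eta)t_1$ for a constant $\eta>0$, which proves (ii). ∎

**Corollary 13.** *Let $g(t)$ be an affine function of $t\in\mathbb R^s$ with rational coefficients. Suppose that the standing assumptions hold on an open box $U$. Then $y^*(t)$ is rational for all rational $t\in U$ if and only if it is piecewise affine on $U$, with finitely many pieces having rational coefficients.*

*Proof.* Sufficiency is clear. For necessity, take a connected open set on which $y^*$ is analytic, a rational point $t_0$ in it, and a rational direction $v$.

The optimal point is positively homogeneous in the right-hand side. Hence, for large $r$, the vector $r\,y^*(t_0+v/r)$ is the optimal point for the right-hand side

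$$r\,g(t_0)+\big(g(t_0+v)-g(t_0)\big).$$

It is rational for all large integers $r$. After clearing denominators and shifting $r$, Theorem 12 shows that it is affine in $r$ for large $r$. So $y^*(t_0+\epsilon v)$ is affine in $\epsilon$ for small $\epsilon>0$.

By density of the rational points and directions, all second derivatives of $y^*$ vanish on the open set. Thus $y^*$ is affine there, and its coefficients are rational because it maps rational points to rational points.

Finally, $y^*$ is continuous on $U$, since the feasible polytope varies continuously and the optimal point is unique. The finitely many affine pieces therefore cover all of $U$. ∎

The market of Section 2.2 shows that the logarithm in Theorem 12 is needed. It also shows that the work of an exact algorithm must grow with the data, even when $y^*$ is assumed to be rational.

**Proposition 14.** *In the market (2) with $b=(t,2t+1)$, the optimal point is rational for $\Theta(\log T)$ integers $t\in[1,T]$. No algorithm solves all of these rational instances in a bounded number of steps, where a step is one of $+,-,\times,/$, a comparison, or the computation of a basic optimal solution of an LP of bounded dimensions with previously computed coefficients.*

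*Proof.* By (2), $y^*$ is rational exactly when $3t^2+3t+1=s^2$ for an integer $s$. This is the Pell equation $(2s)^2-3(2t+1)^2=1$. Its solutions with $s,t\ge1$ are given by

$$2s+(2t+1)\sqrt3=(2+\sqrt3)^{2j+1},\qquad j\ge1,$$

which proves the first claim.

An algorithm of the stated kind outputs, as $y_1^*$, one of finitely many rational functions of $t$. One of these functions would agree with (2) at infinitely many $t$. Then $3t^2+3t+1$ would be the square of a rational function, which is impossible because its roots are simple. ∎

## 6 Some Applications in Other Fields

The proof of Theorem 5 uses only the conditions (3). It applies to any integral $G$ and $g$, with $\Lambda$ the least common multiple of the nonzero subdeterminants of $G$.

### 6.1 Analytic centers

Let $\{x:Ax\le b\}$ be a polytope described by $p$ integral inequalities that can all be satisfied strictly. The slack vector $y$ at its analytic center is a critical point for $G=(I\mid A)$ and $g=b$, with unit weights and $\pi_i=1/y_i$. Hence $p!\,\Lambda$ times each slack is an algebraic integer. For totally unimodular $A$, every rational slack is an integer multiple of $1/p!$, whatever $b$ is.

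### 6.2 Dissections of a square

Suppose that the unit square is dissected into $p$ axis-parallel rectangles of equal area. Abrams and Kenyon [1] showed that their side lengths are totally real. Non-archimedean absolute values have been used for dissection problems since Monsky [12], and here they control the denominators.

**Corollary 15.** *In such a dissection, $p!$ times each side length is an algebraic integer.*

*Proof.* Let $x$ list the levels of the maximal horizontal segments other than the top and bottom of the square. The heights of the rectangles are $y=Dx+d$, where $d$ is a 0/1 vector and each row of $D$ has at most one $+1$ and one $-1$.

Rectangle $i$ has width $1/(py_i)$. Along each listed segment, the widths above and below have the same sum. Hence $\pi D=0$ for $\pi_i=1/y_i$. So $y$ is a critical point for the totally unimodular matrix $G=(I\mid-D)$ and $g=d$, and Theorem 5 applies. The widths are handled by symmetry. ∎

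## 7 Conclusion

The optimal point of a PMP-A can have very high algebraic degree, yet its denominators are controlled by the subdeterminants that control an LP, together with one factorial. On tame classes, this makes the rationality assumption of [5] both testable and sufficient for an exact polynomial-time algorithm that solves three LPs.

We have not shown that a rational optimal point has polynomial size for every matrix. For unit weights, Theorem 5 restricts the form of a counterexample: each prime power in its denominators would have polynomial length, so it would need superpolynomially many distinct primes. Whether this can happen remains open.

## References

[1] A. Abrams and R. Kenyon. Fixed-energy harmonic functions. *Discrete Analysis*, 2017.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

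[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] D. Chakrabarty, N. R. Devanur and V. V. Vazirani. Rationality and strongly polynomial solvability of Eisenberg–Gale markets with two agents. *SIAM Journal on Discrete Mathematics*, 24, 2010.

[5] H. Charkhgard, M. Savelsbergh and M. Talebian. A polynomial time algorithm to solve a class of optimization problems with a multi-linear objective function and affine constraints. Preprint, 2014.

[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[8] K. Jain and V. V. Vazirani. Eisenberg–Gale markets: algorithms and game-theoretic properties. *Games and Economic Behavior*, 70, 2010.

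[9] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24, 1926.

[10] R. Kannan, A. K. Lenstra and L. Lovász. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Mathematics of Computation*, 50, 1988.

[11] T. Krick, L. M. Pardo and M. Sombra. Sharp estimates for the arithmetic Nullstellensatz. *Duke Mathematical Journal*, 109, 2001.

[12] P. Monsky. On dividing a square into triangles. *American Mathematical Monthly*, 77, 1970.

[13] R. Sanyal, B. Sturmfels and C. Vinzant. The entropic discriminant. *Advances in Mathematics*, 244, 2013.

[14] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica*, 97, 1995.

[16] V. V. Vazirani. The notion of a rational convex program, and an algorithm for the Arrow–Debreu Nash bargaining game. *Journal of the ACM*, 59, 2012.

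[17] V. V. Vazirani. Rational convex programs and efficient algorithms for 2-player Nash and nonsymmetric bargaining games. *SIAM Journal on Discrete Mathematics*, 26, 2012.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
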